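\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof.]{\noindent{\bf #1}\ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sreg}{\cS_{\rm reg}}
\newcommand{\der}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\ord}{ord}

\title{The generic defect of structured nonlinear systems:\\ a polynomial matrix approach}
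\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far a structured nonlinear system is from being flat. The system consists of exact linear, constant coefficient differential equations, and of nonlinear equations of any order for which only the arguments are prescribed. Its defect is the least number of integrations needed to express the solutions in terms of a free output. We describe the structure by a polynomial matrix, assumed to have full row rank, with indeterminate coefficients in the nonlinear rows. For generic nonlinearities, and locally on a dense open set of regular solutions, we prove that the defect is the least degree of the determinant of a nonsingular completion of this matrix by rows free of the indeterminates. The lower bound holds for smooth time-invariant parametrizations of every order, invertible or not, and a linear output attains it. If the exact equations involve no derivatives, the defect is the least degree of a nonzero maximal minor. If there are no exact equations, it is a min-max of matching weights in the bipartite graph of equations and variables. We obtain a path formula for state space networks, and show that deciding whether the generic defect is at most a given number is NP-complete.
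\end{abstract}

\section{Introduction and related work}\label{sec1}

Structural methods in control, which go back to Lin \cite{Lin}, ask what can be said about a system when one only knows which variables occur in which equations; see \cite{Mur,DCW}. Belur and Sivasubramanian \cite{BS} treated linear equations of any order without separating inputs from outputs. They characterized generic controllability by the bipartite graph of equations and variables, weighted by the orders of differentiation. A linear behavior is controllable exactly when its trajectories can be written in terms of free functions and their derivatives \cite{PW}. Their graph therefore decides whether the equations can be solved without integration.

For nonlinear systems this property is called flatness. Fliess, L\'evine, Martin and Rouchon \cite{FLMR} introduced it together with the \emph{defect}, the number of integrations that remain after the best choice of free functions. Upper bounds on the defect come from exhibiting an output. Lower bounds are harder, because the output may be any nonlinear function of any number of derivatives; see the discussion in \cite{AP}. The classical tool is the ruled manifold criterion of Sluis \cite{Slu} and Rouchon \cite{Rou}, whose idea goes back to Hilbert \cite{Hil}. It shows that a generic system $\dot x=f(x,u)$ with more states than inputs has defect at least one. Rouchon pointed out that this kind of genericity is too coarse for applications, since a reactor model stays linearizable for generic kinetic and thermal laws. This suggests fixing the structure and letting only the unknown laws vary.

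The closest work in this direction is by Kaminski and Ollivier \cite{KO}. They introduced the \emph{saddle Jacobi number}, a min-max of matching weights in the same weighted graph, and obtained flatness at regular points when it vanishes. Their outputs are chosen among the system variables. Flatness of consensus networks is studied through graphs in \cite{ZF}.

We compute the generic defect for every structure whose equations are generically independent. The structure may include any exact linear time-invariant laws. It is recorded by a polynomial matrix $M(s)$ with indeterminate coefficients in the nonlinear rows. Our main result is that, for generic nonlinearities and on a dense open set of regular solutions,
\[
\text{defect}=\min_K\ \deg\det\begin{bmatrix}M(s)\\K(s)\end{bmatrix},
\]
where $K$ runs over the real polynomial matrices that make the determinant nonzero. Thus no nonlinear output, of whatever order, does better than the best linear one. Without exact laws the minimum is the saddle Jacobi number, which is thereby shown to be an intrinsic invariant of the generic system. All results are local, and time is not reparametrized.

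The formula is best compared with the linear theory. There the completion $K$ may depend on the parameters, and the minimum is the degree of the \emph{greatest common divisor} of the maximal minors. Here one completion must serve all parameter values. When the exact laws involve no derivatives, the minimum becomes the \emph{least degree} of a nonzero maximal minor.

Section \ref{sec2} contains the definitions. Section \ref{sec3} studies regular solutions and introduces a generic property, being `twisted', that replaces the ruled manifold criterion. The main results are in Section \ref{sec4}. Section \ref{sec5} concerns computation. Section \ref{sec6} treats state space systems, and Section \ref{sec7} treats port-terminal models and signal flow graphs. Section \ref{sec9} discusses the limits of the results.

\section{Preliminaries}\label{sec2}

We first recall some facts on polynomial matrices. The later subsections define structured behaviors, the defect, the associated graph and genericity.

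\subsection{Polynomial matrices}\label{sub:poly}

We write $[Q;T]$ for $Q$ placed above $T$, and $Q[B]$ for the submatrix of $Q$ on the column set $B$. Degrees are degrees in $s$.

Fix a vector of \emph{offsets} $o\in\Z^v$, and put $o(B)=\sum_{j\in B}o_j$. The \emph{$o$-degree} of a nonzero polynomial row $x$ is $a=\max_j(\deg x_j+o_j)$. Its \emph{leading row} consists of the coefficients of $s^{a-o_j}$ in the entries $x_j$. The leading rows of a matrix form its \emph{leading matrix}. If the rows of a square matrix have $o$-degrees $a_i$, then its determinant has degree at most $\sum a_i-\sum o_j$. The coefficient of that power of $s$ is the determinant of the leading matrix.

Let $Q$ have full row rank. Row reduction \cite[Section 6.3]{Kai} gives a unimodular $U$ such that the leading matrix $Q_0$ of $UQ$ has full row rank. The leading row of every nonzero element of the row module of $Q$ then lies in the row space of $Q_0$. The $o$-degrees of the rows of $UQ$ add up to
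\[
\pi_Q(o)=\max_B\,\bigl(\deg\det Q[B]+o(B)\bigr).
\]
After its rows and columns are scaled by powers of $s$, the matrix $UQ$ equals $Q_0+O(1/s)$. Hence
\begin{equation}\label{eq:corank}
\deg\det Q[B]+o(B)\leqslant\pi_Q(o)-\corank Q_0[B].
\end{equation}

We also use the following form of Rado's theorem \cite{Rad,Mur}.

\begin{prp}\label{prp:rado}
Let $V_1,\dots,V_p$ be finite families of vectors over a field. Let $t_i=\sum_{u\in V_i}\tau_{iu}u$, with independent indeterminates $\tau_{iu}$. Then
\[
\rank(t_1,\dots,t_p)=p-\max_{I\subseteq\{1,\dots,p\}}\Bigl(|I|-\rank\bigcup_{i\in I}V_i\Bigr).
\]
\end{prp}

\subsection{Structured behaviors}

Let $w=(w_1,\dots,w_v)$. The \emph{jet space} $\cJ$ has coordinates $w_j^{(l)}$, $l\geqslant0$, and the product topology. A smooth function on such a space depends on finitely many coordinates. We identify the module $\cM=\R^{1\times v}[s]$ with the linear functions on $\cJ$, so that $s^l$ times the $j$-th unit row is $w_j^{(l)}$.

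A \emph{structure} consists of a matrix $L\in\R^{\ell\times v}[s]$ and nonempty finite sets $A_1,\dots,A_p$ of jet coordinates. A system with this structure is
\begin{equation}\label{eq:sys}
L(\der)w=0,\qquad F_i(A_i)=0\quad(i=1,\dots,p),
\end{equation}
with smooth functions $F_i:\R^{A_i}\to\R$. We call the rows of $L$ the \emph{exact laws}, and the elements of $A_i$ the \emph{arguments} of $F_i$. Put $R=\{1,\dots,p\}$, $C=\{1,\dots,v\}$ and $A=\bigcup_iA_i$.

Let $T$ be the $p\times v$ polynomial matrix whose $i$-th row is $\sum_{u\in A_i}\tau_{iu}u$, with independent indeterminates $\tau_{iu}$. \emph{Throughout the paper we assume that $M=[L;T]$ has full row rank}, and we put $m=v-\ell-p$. A \emph{completion} is a matrix $K\in\R^{m\times v}[s]$ such that $\Delta_K=\det[L;K;T]\in\R[\tau][s]$ is nonzero. Note that $K$ does not involve $\tau$. Define
\begin{equation}\label{eq:delta}
\delta=\min\{\deg\Delta_K\mid K\text{ is a completion}\}.
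\end{equation}

Let $\cS\subseteq\cJ$ be the set of jets that satisfy \eqref{eq:sys} and all its time derivatives. This is the local form of the behavior. For $\xi\in\cS$, let $\cT_\xi$ be the solution space of all these equations linearized at $\xi$.

For a jet $\xi$, let $\tau(\xi)$ denote the values $\tau_{iu}=(\partial F_i/\partial u)(\xi)$. We call $\xi$ \emph{$K$-regular} if the leading coefficient of $\Delta_K$ is nonzero at $\tau(\xi)$. We call it \emph{regular} if it is $K$-regular for some completion $K$. The regular jets in $\cS$ form an open subset $\Sreg$. Regularity is the nonsingular system Jacobian condition from the structural analysis of differential-algebraic equations \cite{Pry}. For state space systems it always holds.

\subsection{Parametrizations and the defect}

Consider equations
\begin{equation}\label{eq:par}
\dot z=g(z,y,\dots,y^{(r)}),\qquad w=\varphi(z,y,\dots,y^{(r)}),
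\end{equation}
with $z\in\R^\nu$, $y\in\R^q$, $r\geqslant1$ and smooth maps $g,\varphi$. On the space with coordinates $(z,y,\dot y,\dots)$, differentiation in time is the operator
\[
D=g\cdot\partial_z+\sum_{l\geqslant0}y^{(l+1)}\cdot\partial_{y^{(l)}}.
\]
The jet of $w$ is given by the map $\Phi=(\varphi,D\varphi,D^2\varphi,\dots)$.

\begin{definition}
Equations \eqref{eq:par} form a \emph{parametrization with $\nu$ integrations} on a nonempty open set $\Omega$ if $\Phi(\Omega)\subseteq\Sreg$ and the map $\Phi:\Omega\to\Sreg$ is open. The parametrization is \emph{invertible} if $z$ and $y$ can be recovered as smooth functions of the jet of $w$. The \emph{defect} at $\xi\in\Sreg$ is the least $\nu$ of an invertible parametrization whose image contains $\xi$. The system is \emph{flat} at $\xi$ if the defect is zero.
\end{definition}

This is the local smooth version of the notion in \cite{FLMR}. Openness, which is also required in \cite{AP}, says that \eqref{eq:par} produces all nearby solutions. No bound is placed on $q$ or $r$.

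\subsection{The bipartite graph of a structure}

As in \cite{BS}, the graph $G=(R,C;E)$ joins $i$ to $j$ when $T_{ij}\ne0$. The weight of this edge is $\deg T_{ij}$, the highest order of $w_j$ among the arguments of $F_i$. If $S\subseteq C$ can be matched perfectly with $R$, let $J(S)$ be the largest weight of such a matching. Different matchings contribute different monomials in $\tau$ to $\det T[S]$, so $J(S)=\deg\det T[S]$. The saddle Jacobi number of \cite{KO} is $\min_SJ(S)$.

\subsection{Genericity of the nonlinearities}

Fix arbitrary smooth functions $F_i^0:\R^{A_i}\to\R$ and an integer $d>(|A|+1)^2/4$. Let $F_i=F_i^0+P_i$, where $P_i$ is a polynomial of degree at most $d$ in a set $B_i$ of arguments. Normally $B_i=A_i$. If the equation is explicit, that is $F_i^0=u-f(A_i\setminus\{u\})$, we also allow $B_i=A_i\setminus\{u\}$.

\begin{definition}\label{def:gen}
A property holds for \emph{generic} $F$ if, in every such family, the coefficient vectors of $(P_1,\dots,P_p)$ for which it fails form a set of measure zero.
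\end{definition}

When the $F_i^0$ are polynomials, the null sets constructed below are semialgebraic. They then lie in a nontrivial algebraic variety, as in the usual definition of genericity.

\section{Structured systems: generic properties}\label{sec3}

The first two lemmas describe the system near a regular jet. They rest on known ideas: the combinatorial relaxation of mixed polynomial matrices \cite{Mur,IOT}, and the stagewise solution method of Jacobi and Pryce \cite{Pry}. We prove the forms that we need.

\begin{lemma}\label{lem:offset}
Let $Q$ be a real polynomial matrix and let $T'$ consist of some rows of $T$. Suppose $[Q;T']$ is square and nonsingular. Then there are offsets $o$ and a real unimodular matrix $U$ such that $[UQ;T']$ has a nonsingular leading matrix.
\end{lemma}

\begin{proof}
Let $a_i(o)$ be the $o$-degrees of the rows of $T'$. The integer
\[
\beta(o)=\pi_Q(o)+\sum_ia_i(o)-o(C)
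\]
is at least $\deg\det[Q;T']$. Choose $o$ minimizing it, row reduce $Q$, and suppose that the leading matrix $[Q_0;T_0]$ is singular.

The nonzero entries of $T_0$ are independent indeterminates. Apply Proposition \ref{prp:rado} modulo the row space of $Q_0$. It gives a set $I$ of rows of $T_0$, with joint support $W\subseteq C$, such that $|W|-e<|I|$, where $e=\rank Q_0-\rank Q_0[C\setminus W]$.

Lower $o_j$ by one for each $j\in W$. Then $a_i$ drops by one for $i\in I$, and no $a_i$ increases. Since $\corank Q_0[B]\geqslant e-|B\cap W|$, inequality \eqref{eq:corank} shows that $\pi_Q$ drops by at least $e$. So $\beta$ drops by at least $|I|+e-|W|>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:local}
The following statements hold for every smooth $F$.
\begin{enumerate}
\item Let $Q,T'$ be as in Lemma \ref{lem:offset}. Suppose the leading coefficient of $\det[Q;T']$ is nonzero at $\tau(\xi)$. Consider the linear equations $s^lQ\eta=0$ and $\mathrm dF_i^{(l)}(\xi)\eta=0$, for $l\geqslant0$ and $i$ a row of $T'$. Their solution space in $\cJ$ has dimension $\deg\det[Q;T']$.
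\item Let $\xi\in\cS$ be $K$-regular. Then $y=K(\der)w$, its derivatives, and $\deg\Delta_K$ suitable jet coordinates $z$ form a chart of $\cS$ near $\xi$, with tangent space $\cT_\xi$. The inverse of this chart is an invertible parametrization.
\item Let $\Phi$ be a parametrization, and let $x_1,\dots,x_a\in\cM$ be linearly independent on $\cT_{\Phi(\omega)}$. Then the functions $x_b\circ\Phi$ have independent differentials at points arbitrarily close to $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (1):} Take $o$ and $U$ from Lemma \ref{lem:offset}, and replace $Q$ by $UQ$. Give the variable $w_j^{(l)}$ the \emph{stage} $l+o_j$. Give the $l$-th derivative of an equation of $o$-degree $a_i$ the stage $l+a_i$.

An equation of stage $k$ involves only variables of stage at most $k$. Its gradient in the variables of stage $k$ is its leading row, evaluated at $\tau(\xi)$. These rows are independent. So the equations of stage at most $N$ have independent differentials.

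Let $N$ be at least all the $a_i$ and $o_j$. Up to stage $N$, the variables outnumber the equations by $\sum a_i-o(C)=\deg\det[Q;T']$. Each later stage consists of $v$ equations that are affine in $v$ new variables, with the leading matrix as coefficient matrix. Statement 1 follows.

\noindent{\bf (2):} Apply the same staging to $[L;K](\der)w=(0,y)$ and $F=0$. By the implicit function theorem, the variables up to stage $N$ are smooth functions of $\deg\Delta_K$ of them, called $z$, and of finitely many derivatives of $y$. The later stages are uniquely solvable without shrinking the neighborhood. This gives the chart, and linearization gives its tangent space.

The time derivative of an equation is again an equation. Hence the vector field $\sum w_j^{(l+1)}\partial/\partial w_j^{(l)}$ is tangent to $\cS$. In the chart it has the form $D$, so the inverse of the chart has the form $\Phi$.

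\noindent{\bf (3):} By Statement 2, the map $x=(x_1,\dots,x_a)$ is a submersion on $\cS$ near $\Phi(\omega)$. So $x\circ\Phi$ is open near $\omega$. By the constant rank theorem, its rank cannot stay below $a$ on a neighborhood of $\omega$.
\end{proof}

The ruled manifold criterion looks for lines in the set defined by the equations. To count integrations, we need information about affine subspaces of every dimension.

\begin{definition}\label{def:twist}
We call $F$ \emph{twisted} if the following holds for every nonempty $I\subseteq R$. Let $\gamma$ be a germ of a smooth curve in $\R^A$. Suppose that, for each $i\in I$, we have $F_i\circ\gamma=0$ and some argument of $F_i$ has nonzero velocity along $\gamma$. Then $\gamma$ lies in no affine subspace of dimension at most $|I|$.
\end{definition}

So one equation admits no line, two equations admit no plane curve that moves arguments of both, and so on.

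\begin{lemma}\label{lem:gen}
Fix a completion $K$. For generic $F$,
\begin{enumerate}
\item $F$ is twisted, and
\item the $K$-regular jets are dense in $\Sreg$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (1):} Fix $I$ and put $h=|I|$. Since $T$ has full row rank, $h\leqslant|A|$. Consider the pairs formed by an $h$-dimensional affine subspace of $\R^A$ and the $d$-jet of a curve in it. We take one coordinate as the curve parameter. We require that, for each $i\in I$, some variable of $B_i$ has nonzero velocity. These pairs form finitely many manifolds of dimension
\[
(h+1)(|A|-h)+h+d(h-1)<h(d+1),
\]
where the inequality follows from the choice of $d$.

A curve violating Definition \ref{def:twist} gives such a pair. This is true for explicit equations as well, because the explicit argument cannot move unless another argument does.

For a fixed pair, the vanishing of the $d$-jet of $F_i\circ\gamma$ imposes $d+1$ affine conditions on $P_i$. They are independent, because polynomials in one moving variable realize every $d$-jet. In all there are $h(d+1)$ independent conditions. The pairs and coefficient vectors that satisfy them therefore form manifolds of smaller dimension than the coefficient space. Their projections to that space have measure zero.

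\noindent{\bf (2):} The leading coefficients of all the $\Delta_{K'}$ are multilinear forms in the rows of indeterminates, so they span a finite dimensional space. Thus finitely many completions $K'$ suffice to define $\Sreg$. Fix one of them, with the stages and the number $N$ from the proof of Lemma \ref{lem:local}.

Let $Z$ be the set of $K'$-regular solutions of the equations up to stage $N$. Here the unknowns are the variables up to stage $N$, the derivatives of $y$ that occur, and the coefficient vector $c$. Then $Z$ is a manifold and its projection to $c$ is a submersion. For fixed $c$, the $K'$-regular part of $\cS$ is the product of the fibre $Z_c$ with the space of the remaining derivatives of $y$.

We claim that the map sending a point of $Z$ to the gradients $(\partial F_i/\partial u)_{i\in R,\,u\in B_i}$ is a submersion. To construct a smooth local right inverse through a given point, prescribe nearby gradients, keep $y$ fixed, and go through the stages in increasing order. At stage $k$, first solve the equations of that stage for the variables of that stage, keeping any surplus variables fixed. This determines all arguments of the $F_i$ with $a_i=k$. Then add to each such $F_i$ the affine function of $B_i$ that vanishes at these values and produces the prescribed gradient. This does not disturb the equations of stage at most $k$. The claim follows.

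The leading coefficient of $\Delta_K$ is a nonzero polynomial in these gradients. Indeed it is linear and homogeneous in each row of indeterminates, so it stays nonzero when $\tau_{iu}=1$ for the explicit arguments. Its zero set in $Z$ therefore has measure zero. By Fubini's theorem, this set has empty interior in $Z_c$ for almost all $c$.
\end{proof}

The set $\Sreg$ is nonempty for a nonempty open set of coefficient vectors. To see this, choose the affine parts of the $P_i$ so that the zero jet is a regular solution, and then perturb.

\section{Structural defect}\label{sec4}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Consider a structure for which $M=[L;T]$ has full row rank. Let $\delta$ be given by \eqref{eq:delta}, and fix a completion $K$ that attains it.
\begin{enumerate}
\item If $F$ is twisted, then every parametrization of \eqref{eq:sys}, invertible or not, has at least $\delta$ integrations.
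\item For generic $F$, the defect equals $\delta$ on a dense open subset of $\Sreg$. It is attained there by the linear output $y=K(\der)w$.
\end{enumerate}
\end{theorem}

To prove Statement 1, we extract a completion from an arbitrary parametrization. The parametrization assigns a level to each linear function of the jet, and a basis of $\cM$ adapted to these levels supplies the rows of the completion. At each level, the equations that cannot be matched to basis elements are paid for by components of $z$.

Fix a parametrization \eqref{eq:par} on $\Omega$. For a smooth function $f$ on $\Omega$, let $\ord f$ be the largest $k\geqslant r$ with $\partial f/\partial y^{(k)}\not\equiv0$. Put $\ord f=-\infty$ if there is no such $k$. If $\ord f=k$ is finite, then $\ord Df=k+1$ and $\partial(Df)/\partial y^{(k+1)}=\partial f/\partial y^{(k)}$. We can therefore define the \emph{level}
\[
\lambda(f)=\lim_{l\to\infty}(\ord D^lf-l)\in\Z\cup\{-\infty\}.
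\]
The components of $y$ have level zero. Shrinking $\Omega$ can only lower levels. Levels have the following properties.
\begin{itemize}
\item[L1:] $\lambda(Df)=\lambda(f)+1$.
\item[L2:] If $\lambda(f)\leqslant k$ and $k\geqslant r-1$, then $\mathrm df$ lies in the span of $\mathrm dz,\mathrm dy,\dots,\mathrm dy^{(k)}$.
\item[L3:] If $f$ is a smooth function of $f_1,\dots,f_a$, then $\lambda(f)\leqslant\max_b\lambda(f_b)$.
\item[L4:] Every finite level is at least $r-\nu-qr$.
\end{itemize}
The first two are immediate, and L3 follows by applying them to $D^lf$. For L4, let $\lambda(f)=k<r$. Pass to an open set on which the top partial derivative of some $D^lf$ of finite order never vanishes. Then $f$ has level $k$ on every smaller open set. By L1 and L3, none of $f,Df,\dots,D^{r-1-k}f$ is locally a function of its predecessors. Their differentials are therefore independent somewhere, and L2 gives $r-k\leqslant\nu+qr$.

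We regard $x\in\cM$ as the function $x\circ\Phi$, so that $sx$ is $Dx$. The elements of level $-\infty$ form a submodule $\cN$, which contains the rows of $L$. For a submodule $\cP$ with $\cN\subseteq\cP\subseteq\cM$, let $\cP_k$ be the real vector space of its elements of level at most $k$.

\begin{lemma}\label{lem:basis}
With this notation, the following statements hold.
\begin{enumerate}
\item The module $\cP/\cN$ is free. It has a basis, given by elements $x_c\in\cP$, such that for every $k$ the $s^lx_c$ of level at most $k$ form a real basis of $\cP_k/\cN$. We call such a basis \emph{adapted}.
\item After $\Omega$ is shrunk, each element of $\cM$ has the same level on all nonempty open subsets of $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (1):} By L1, multiplication by $s$ is injective from $\cP_{k-1}/\cP_{k-2}$ to $\cP_k/\cP_{k-1}$. For each $k$, choose elements $x_c\in\cP_k$ that give a basis of its cokernel. By L4, $\cP_k=\cN$ for small $k$. By induction, the $s^lx_c$ of level $k$ give a basis of $\cP_k/\cP_{k-1}$. So the $x_c$ form an adapted basis, and there are at most $v$ of them.

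\noindent{\bf (2):} Among the nonempty open subsets of $\Omega$, choose one that minimizes the rank of $\cM/\cN$ and, subject to this, the sum $\sum_c\lambda(x_c)$ for an adapted basis of $\cM$. This is possible by L4.

On a smaller open set, $\cN$ and $\cM_k$ can only grow. The module $\cN$ does not grow, since $\cM/\cN$ is free of minimal rank. For large $k$ we have $\dim\cM_k/\cN=\sum_c(k+1-\lambda(x_c))$, so $\cM_k$ does not grow either. By L1, all levels are unchanged.
\end{proof}

From now on $\Omega$ is as in Statement 2. The \emph{level of equation $i$} is $\alpha_i=\max_{u\in A_i}\lambda(u)$. Let $R'$ be the set of equations of finite level.

Given $\cP$, take as \emph{generators} an adapted basis of $\cP$, with or without $y_1,\dots,y_q$ added. The \emph{members} are the elements of $\cN$, the generators, and all time derivatives of the generators. At each point of $\Omega$, let $H_k$ be the span of the differentials of the members of level at most $k$. Put $h_k=\dim H_k-\dim H_{k-1}$. For small $k$, the space $H_k$ is the span $H_{-\infty}$ of the differentials of $\cN$, and $h_k=0$. By L2, the function $\dim H_k$ is bounded. It is lower semicontinuous, and hence locally constant on a dense open set.

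The next lemma is the only place in the lower bound where nonlinearity is used.

\begin{lemma}\label{lem:step}
Let $F$ be twisted. Let $I$ be a set of equations of level $k$ whose arguments lie in $\cP$. Let $c_k$ be the number of generators of level $k$. Then, on a dense open subset of $\Omega$,
\[
h_k\leqslant h_{k-1}+c_k-|I|.
\]
\end{lemma}

\begin{proof}
For each $i\in I$, pick an argument $u_i$ of level $k$. We work near a point where $H_{k-2}$, $H_{k-1}$ and $H_k$ have locally constant dimension and $\mathrm du_i\notin H_{k-1}$ for all $i\in I$. Such points form a dense open set. Otherwise some $u_i$ would locally be a function of members of lower level, contrary to L3 and Lemma \ref{lem:basis}. Only finitely many coordinates are involved in what follows.

Let $\Gamma$ be the local submanifold through the point on which all members of level below $k$ are constant. Let $\theta$ be the vector of members of level $k$. On $\Gamma$ it has constant rank $h_k$, so $V=\theta(\Gamma)$ is locally a manifold of dimension $h_k$.

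We first show that $V$ lies in an affine subspace $\Lambda$ of dimension at most $h_{k-1}+c_k$. Choose members $b_1,b_2,\dots$ of level at most $k-2$ whose differentials form a basis of $H_{k-2}$. Complete this to a basis of $H_{k-1}$ with members $f_1,\dots,f_{h_{k-1}}$ of level $k-1$. Each member of level $k-1$ is locally of the form $\psi(f,b)$, and its time derivative is
\[
\sum_a\frac{\partial\psi}{\partial f_a}\,Df_a+\sum_a\frac{\partial\psi}{\partial b_a}\,Db_a.
\]
On $\Gamma$, everything in this expression is constant except the $Df_a$. The remaining components of $\theta$ are the $c_k$ generators of level $k$. This gives $\Lambda$, and proves the lemma when $I$ is empty.

Now let $I$ be nonempty. Since the basis is adapted, every argument of an equation in $I$ is an affine function of $\theta$ on $\Gamma$. Each $u_i$ has nonzero differential on $V$. Choose a tangent vector of $V$ on which none of these differentials vanishes. This vector, together with a complement of the tangent space of $V$ in $\Lambda$, spans an affine subspace $\Lambda'$ through our point. It has dimension $\dim\Lambda-h_k+1$, and it meets $V$ transversally in $\Lambda$ along a curve tangent to the chosen vector.

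Map this curve affinely to $\R^A$ by the arguments of the equations in $I$, setting the other coordinates to zero. The image satisfies the hypotheses of Definition \ref{def:twist}. Hence $\dim\Lambda-h_k+1>|I|$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.]
Statement 2 follows from Statement 1 and Lemmas \ref{lem:local} and \ref{lem:gen}. For Statement 1, we construct a completion $K^*$ with $\deg\Delta_{K^*}\leqslant\nu$. Let $x_1,\dots,x_e$ be an adapted basis of $\cM$. Let $T'$ consist of the rows of $T$ in $R'$, and let $T''$ consist of the other rows.

\medskip\noindent{\bf Step 1: $e-|R'|=m$.}
The rows of $[L;T'']$ are independent and lie in $\cN\otimes\R[\tau]$. Since $\cN$ has rank $v-e$, we get $e-|R'|\leqslant m$.

For the converse, apply Lemma \ref{lem:step} to $\cP=\cM$, without $y$, using all equations of each level. Summing gives
\[
h_k\leqslant|\{c:\lambda(x_c)\leqslant k\}|-|\{i\in R':\alpha_i\leqslant k\}|,
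\]
and the right side equals $e-|R'|$ for large $k$. Also $\dim H_{-\infty}\leqslant\nu+qr$. So there is a constant $b$ such that, for each large $N$,
\[
\dim H_N\leqslant(e-|R'|)N+b.
\]
This holds on a dense open set, and hence on all of $\Omega$ by semicontinuity.

Take $\omega\in\Omega$ and a completion $K^0$ for which $\xi=\Phi(\omega)$ is $K^0$-regular. By Lemma \ref{lem:local}, the $m(N+1)$ rows of $K^0,sK^0,\dots,s^NK^0$ have independent differentials somewhere in $\Omega$. These differentials lie in $H_{N+b'}$, for a constant $b'$. Letting $N$ grow gives $m\leqslant e-|R'|$.

\medskip\noindent{\bf Step 2: the autonomous part.}
Let the rows of $L_\infty$ be a basis of $\cN$. By Step 1, $[L;T'']=WL_\infty$ for a \emph{square} matrix $W$ over $\R[\tau][s]$. Put $\nu_\infty=\deg\det W$. For every $m\times v$ matrix $K'$,
\begin{equation}\label{eq:factor}
\det[L;K';T]=\pm\det W\cdot\det[L_\infty;K';T'].
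\end{equation}
We claim that $\dim H_{-\infty}\geqslant\nu_\infty$ on a dense open set.

Let $\omega$ be arbitrary, with $\xi$ and $K^0$ as above. For $K'=K^0$, the leading coefficients of both factors in \eqref{eq:factor} are nonzero at $\tau(\xi)$. By Statement 1 of Lemma \ref{lem:local}, the vectors of $\cT_\xi$ annihilated by all $s^lK^0$ form a space of dimension $\deg\Delta_{K^0}$. Apply the same statement to $[L_\infty;K^0]$ and $T'$. It shows that the vectors of this space annihilated by $\cN$ form a subspace of dimension at most $\deg\Delta_{K^0}-\nu_\infty$. So $\cN$ contains $\nu_\infty$ elements that are independent on $\cT_\xi$. The claim now follows from Statement 3 of that lemma.

\medskip\noindent{\bf Step 3: counting integrations.}
For each $k$, let $\cM^{<k}$ be the submodule generated by $\cN$ and the $x_c$ of level below $k$. Let $\rho_k(I)$ be the rank of $\bigcup_{i\in I}A_i$ in the free module $\cM/\cM^{<k}$. Define
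\[
\varepsilon_k=\max\bigl\{|I|-\rho_k(I)\ \bigm|\ I\subseteq\{i:\alpha_i\geqslant k\}\bigr\}\geqslant0.
\]
From now on $y$ is included among the generators, and $H_k,h_k$ refer to $\cM$. Write $\chi_k=1$ for $k\geqslant1$ and $\chi_k=0$ otherwise. We claim that, on a dense open set,
\begin{equation}\label{eq:level}
h_{k-1}\geqslant q\chi_k+\varepsilon_k.
\end{equation}

Let $I$ attain $\varepsilon_k$, and let $\cP$ be generated by $\cM^{<k}$ and the arguments of the equations in $I$. Then $\cP_j=\cM_j$ for $j<k$. By the construction in Lemma \ref{lem:basis}, $\cP$ has an adapted basis consisting of the $x_c$ of level below $k$ and of $\rho_k(I)$ elements of level at least $k$. In particular, its numbers $h_j^{\cP}$ satisfy $h^{\cP}_{k-1}=h_{k-1}$.

Apply Lemma \ref{lem:step} to $\cP$ at the levels $k,\dots,N$, for large $N$, using the equations of $I$ at each level. Adding the inequalities gives
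\[
h_N^{\cP}\leqslant h_{k-1}+\rho_k(I)+q(1-\chi_k)-|I|.
\]
The members $y^{(N)}$ and L2 give $h_N^{\cP}\geqslant q$. This proves \eqref{eq:level}.

For small $k$ we have $h_{k-1}=0$, and so $\varepsilon_k=0$. Clearly $\varepsilon_k=0$ for large $k$ too. Fix a large $N$. Choose a point where the claim of Step 2 and the finitely many nontrivial inequalities \eqref{eq:level} with $k\leqslant N+1$ all hold. Summing them and using L2, we get
\[
\nu+q(N+1)\geqslant\dim H_N\geqslant\nu_\infty+q(N+1)+\sum_k\varepsilon_k.
\]
Hence
\begin{equation}\label{eq:count}
\nu\geqslant\nu_\infty+\sum_k\varepsilon_k.
\end{equation}

\medskip\noindent{\bf Step 4: the completion.}
Write the rows of $T'$, modulo $\cN$, in the basis $x_1,\dots,x_e$. This gives a matrix $\widetilde T$ with $\deg\widetilde T_{ic}\leqslant\alpha_i-\lambda(x_c)$. Its columns of level at least $k$ vanish in the rows with $\alpha_i<k$. By Proposition \ref{prp:rado} over $\R(s)$, these columns have rank $|\{i:\alpha_i\geqslant k\}|-\varepsilon_k$.

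Choose independent columns greedily, in order of decreasing level. For every $k$, the resulting set $S$ has exactly $|\{i:\alpha_i\geqslant k\}|-\varepsilon_k$ columns of level at least $k$. Taking $k$ small shows that $\widetilde T[S]$ is square and nonsingular. Moreover,
\[
\deg\det\widetilde T[S]\leqslant\sum_{i\in R'}\alpha_i-\sum_{c\in S}\lambda(x_c)=\sum_k\varepsilon_k.
\]

Let $K^*$ have the rows $x_c$ with $c\notin S$. There are $m$ of them by Step 1, and they do not involve $\tau$. The rows of $L_\infty$ and the $x_c$ form a basis of $\cM$. Hence $\det[L_\infty;K^*;T']$ is a nonzero real multiple of $\det\widetilde T[S]$. By \eqref{eq:factor} and \eqref{eq:count}, $K^*$ is a completion and $\delta\leqslant\deg\Delta_{K^*}\leqslant\nu$.
\end{proof}

When there are no exact laws, the weighted graph determines the defect.

\begin{theorem}\label{thm:graph}
Suppose there are no exact laws and $G$ has an $R$-saturating matching. Then, for generic $F$, the defect on a dense open subset of $\Sreg$ is
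\[
\delta=\min_SJ(S),
\]
where $S$ runs over the subsets of $C$ that can be matched perfectly with $R$. It is attained by taking the variables outside a minimizing set $S$ as output.
\end{theorem}

\begin{proof}
Laplace expansion gives $\Delta_K=\sum_S\pm\det T[S]\det K[C\setminus S]$. Different sets $S$ contribute different monomials in $\tau$, so no cancellation occurs. Hence $\deg\Delta_K\geqslant\min_SJ(S)$. The unit rows indexed by the complement of a minimizing $S$ give equality. Now apply Theorem \ref{thm:main}.
\end{proof}

The case $\delta=0$ shows that the sufficient condition of \cite{KO} is generically necessary. In the terms of \cite{BS}, it reads as follows.

\begin{corollary}
In the setting of Theorem \ref{thm:graph}, let $F$ be generic with $\Sreg$ nonempty. The system is flat at some regular jet if and only if $T$ has a generically unimodular maximal square submatrix.
\end{corollary}

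\begin{example}
A single equation of order $d_j$ in $w_j$, for $j=1,\dots,v$, has $\delta=\min_jd_j$. If $v\geqslant2$, the linear equation with these orders and generic coefficients is controllable, so its defect is zero. Some nonlinearity assumption is therefore needed in Theorem \ref{thm:main}.
\end{example}

\section{Computing the defect and its complexity}\label{sec5}

The minimum in \eqref{eq:delta} runs over matrices of unbounded degree. This section reduces it to a finite search.

For $Q$ of full row rank, let $g_Q$ be the greatest common divisor of its maximal minors. Put $g_Q=1$ if $Q$ has no rows. Let $d_M$ be the largest degree of an entry of $M$. Completing by unit rows shows that $\delta\leqslant vd_M$. Call $X\in\R^{v\times p}[s]$ \emph{admissible} if $LX=0$ and $\det TX\ne0$. Let $J(X)$ be the largest weight of a perfect matching in the weighted graph of $TX$, so that $\deg\det TX\leqslant J(X)$.

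\begin{lemma}\label{lem:X}
Every admissible $X$ satisfies $\delta\leqslant\deg g_L+\deg\det TX$. Some admissible $X$ of degree at most $(p+2)vd_M$ satisfies $\delta=\deg g_L+J(X)$.
\end{lemma}

\begin{proof}
Let $Q$ have full row rank $v-p$, and let the columns of $X'$ be a basis of its polynomial kernel. The Smith form of $Q$ gives
\begin{equation}\label{eq:dual}
\det[Q;Y]=\kappa\,g_Q\det YX'
\end{equation}
for every $p\times v$ matrix $Y$, with a fixed real $\kappa\ne0$.

Let $X$ be admissible. Write $L=L_1L_2$, with $L_1$ square and $L_2$ left prime. Complete $L_2$ to a basis $[L_2;K]$ of the left annihilator of $X$. For $Q=[L;K]$ we have $g_Q=g_L$, and $X$ is a right multiple of $X'$. So \eqref{eq:dual} proves the first assertion.

Next let $K$ attain $\delta$, put $Q=[L;K]$, and take $X=X'$. Put $\delta'=\deg\det TX$. Since $g_L$ divides $g_Q$, equation \eqref{eq:dual} and the first assertion give $\delta=\deg g_L+\delta'$. Take offsets $o$ from Lemma \ref{lem:offset}, and let $a_i$ be the $o$-degrees of the rows of $T$. Applying \eqref{eq:dual} to matrices $Y$ of unit rows gives
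\[
\pi_Q(o)-o(C)=\deg g_Q+\pi_{X^\top}(-o).
\]
Column reduce $X$ for the offsets $-o$, and let $b_c$ be the resulting column degrees. Since $\deg\Delta_K=\pi_Q(o)+\sum a_i-o(C)$, we obtain
\[
\delta'=\sum_ia_i+\sum_cb_c,\qquad\deg(TX)_{ic}\leqslant a_i+b_c.
\]
In particular, $J(X)=\delta'$.

It remains to lower the degree of $X$. Order the columns so that $TX$ has a nonzero diagonal. Then $0\leqslant a_i+b_i\leqslant\delta'$. Sort the indices by $a_i$, and cut the list into groups at every gap larger than $\delta'$. If $i$ is in a lower group than $c$, then $a_i+b_c<0$. If they are in the same group, then $a_i+b_c\leqslant p\delta'$. So $TX$ is block triangular, with diagonal blocks of degree at most $p\delta'$.

We may therefore replace the column $X_c$ by any $x$ such that $Lx=0$ and $ux=uX_c$ for all arguments $u$ of equations in the same or a lower group. This changes neither $\det TX$ nor $J(X)$. These conditions form a solvable linear system over $\R[s]$. Its coefficients have degree at most $d_M$, and its right side has degree at most $pvd_M$. Choose a nonsingular submatrix of maximal size, and reduce the unknowns outside it modulo its determinant. Cramer's rule then gives a polynomial solution of degree at most $(p+2)vd_M$.
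\end{proof}

For $p=0$ the lemma gives $\delta=\deg g_L$. Theorem \ref{thm:main} thus contains the fact that a linear behavior needs no integration exactly when it is controllable.

\begin{theorem}\label{thm:np}
Let $L$ have rational coefficients, and let all orders be written in unary. Deciding whether $\delta\leqslant k$ is NP-complete. It remains NP-hard for first order structures without exact laws.
\end{theorem}

\begin{proof}
{\bf (Membership:)} Take $X$ from the second assertion of Lemma \ref{lem:X}. Its column $c$ lies in the real vector space of all $x$ such that
\[
\deg x\leqslant(p+2)vd_M,\qquad Lx=0,\qquad\deg ux\leqslant\deg(TX)_{ic}\quad(i\in R,\ u\in A_i).
\]
This space has a rational basis of polynomial size. By multilinearity, we can replace every column by a basis vector and keep $\det TX\ne0$. This does not increase $J(X)$. By multilinearity again, there are arguments $u_i\in A_i$ with $\det(u_iX_c)\ne0$.

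This $X$ and these arguments form a certificate. One checks that $LX=0$, that the last determinant is nonzero, and that $\deg g_L+J(X)\leqslant k$. Here $J(X)$ is found by weighted matching. The polynomial $g_L$ is found by triangularization over $\mathbb Q[s]$, which takes polynomial time \cite{Kan}. The certificate is sound by the first assertion of Lemma \ref{lem:X}.

\noindent{\bf (Hardness:)} We reduce from the clique problem, adapting Stockmeyer's reduction for the girth of a transversal matroid \cite{McC}. Let a simple graph with vertex set $V$ and an integer $k$ be given. By adding vertices adjacent to all others and increasing $k$ accordingly, we may assume that $k\geqslant4$ and $p=\binom k2\geqslant|V|$. We may also assume that there are at least $p$ edges.

Take one variable for each edge, and $p$ equations that each have all variables as arguments. Label $|V|$ of the equations by the vertices. A labelled equation also has as arguments the first derivatives of the edges at its vertex. For a set $S$ of $p$ edges, $J(S)$ is then the size of a largest matching between $S$ and $V$ in the incidence graph.

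The edge set of a $k$-clique has $J(S)\leqslant k$. Conversely, suppose $J(S)\leqslant k$. By K\"onig's theorem, some $a\leqslant k$ vertices contain both ends of all but at most $k-a$ edges of $S$. So $\binom k2\leqslant\binom a2+k-a$. As $k\geqslant4$, this forces $a=k$, and $S$ is the edge set of a $k$-clique. Theorem \ref{thm:graph} completes the proof.
\end{proof}

Without exact laws and with $m$ fixed, $\delta$ is found in polynomial time by solving $\binom vm$ weighted matching problems.

\section{State space systems}\label{sec6}

Consider a network $\dot x_i=f_i(x,u)$ with $n$ states and $m$ inputs, in which each $f_i$ depends on a prescribed set of states and inputs. Draw an arc to $x_i$ from each other variable on which $f_i$ depends. The equations are explicit, so Definition \ref{def:gen} allows us to perturb only the $f_i$. Every solution jet is regular, as the completion that selects $u$ shows.

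Call a set $Y$ of $m$ vertices \emph{linked} if there are $m$ vertex disjoint paths from the inputs to $Y$. Paths of length zero are allowed. Let $\sigma(Y)$ be the least number of states on such a family of paths.

\begin{theorem}\label{thm:state}
For generic $f$ with the prescribed dependencies, the defect on a dense open set of solution jets is
\[
n-\max\{\sigma(Y)\mid Y\text{ is linked}\}.
\]
\end{theorem}

\begin{proof}
In $G$, the edge from equation $i$ to $x_i$ has weight one. The other edges correspond to the arcs and have weight zero. Consider a perfect matching of $R$ with the complement of a set $Y$ of $m$ vertices. Its edges of weight zero form disjoint paths from the inputs to $Y$, together with disjoint cycles. Each remaining state is matched with its own equation. Conversely, every such configuration gives a perfect matching.

The weight of the matching is the number of remaining states. It is largest when there are no cycles and the paths contain as few states as possible. Hence $J(C\setminus Y)=n-\sigma(Y)$, and Theorem \ref{thm:graph} applies.
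\end{proof}

Shortest families of disjoint paths are familiar from the zero structure of linear structured systems \cite{DCW}. Theorem \ref{thm:state} shows that they also limit what any nonlinear output can achieve. Self-dependence of the states plays no role.

\begin{example}
With one input, the generic defect is $n$ minus the largest finite distance from the input to a vertex. Consider a ring of $2k+1$ agents, each depending on itself and its two neighbors, with one agent driven by the input. The linear network is structurally controllable, while the generic nonlinear network has defect $k$.
\end{example}

\begin{example}
Suppose every $f_i$ depends on all inputs and $n\geqslant m$. Then $\sigma(Y)$ is the number of states in $Y$. The generic defect is $n-m$, whatever the couplings between the states.
\end{example}

\section{Special models}\label{sec7}

This section deals with nonlinear devices joined by exact algebraic laws. We first treat general interconnections, and then the series, parallel and feedback connections considered in \cite{BS}.

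\subsection{Port-terminal models}

Kirchhoff's laws, ideal transformers and summing junctions are exact laws without derivatives. For such models, a best output can be found among the system variables.

\begin{theorem}\label{thm:port}
Suppose $L$ is constant and $M=[L;T]$ has full row rank. Then $\delta$ is the least degree of a nonzero maximal minor of $M$.
\end{theorem}

\begin{proof}
Each nonzero maximal minor is $\pm\Delta_K$ for a completion by unit rows. So $\delta$ is at most the stated number.

Conversely, let $K$ attain $\delta$ and put $Q=[L;K]$. Lemma \ref{lem:offset} gives offsets $o$ and a nonsingular leading matrix $[Q_0;T_0]$. Then $\delta=\pi_Q(o)+\sum a_i-o(C)$, where the $a_i$ are the $o$-degrees of the rows of $T$.

Bring $L$ to reduced echelon form, taking the columns in order of decreasing $o_j$. Let $B$ be the set of pivot columns and $L_0$ the leading matrix. The $o$-degrees of the rows add up to $o(B)$, and $L_0[B]$ is the identity. The rows of $L_0$ lie in the row space of $Q_0$. So this row space has a basis $[L_0;K_0]$ with $K_0[B]=0$.

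By Laplace expansion, there is a set $Y$ for which $K_0[Y]$ and $[L_0;T_0][C\setminus Y]$ are both nonsingular. The first property shows that $Y$ is disjoint from $B$ and that $Q_0[B\cup Y]$ is nonsingular. Hence $\det Q[B\cup Y]\ne0$, and $\pi_Q(o)\geqslant o(B)+o(Y)$. The second property shows that $\det M[C\setminus Y]$ is nonzero, of degree
\[
o(B)+\sum_ia_i-o(C)+o(Y)\leqslant\delta.
\]
\end{proof}

\subsection{Signal flow graphs}

For $i=1,2$, let block $i$ be one generic equation of order $a_i$ in its input and order $b_i$ in its output. In the series connection, block 1 drives block 2. In the feedback connection, block 1 is in the forward path and block 2 is in the return path. The summing junctions are exact. Listing the maximal minors and applying Theorem \ref{thm:port} gives
\begin{align*}
\delta_{\rm ser}=\delta_{\rm fdb}&=\min(a_1+a_2,\ a_1+b_2,\ b_1+b_2),\\
\delta_{\rm par}&=\min(a_1+b_2,\ b_1+a_2,\ b_1+b_2).
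\end{align*}
For linear blocks, all three connections are structurally controllable \cite{BS}. For nonlinear blocks they behave differently. If $a_1=a_2=0$, then both blocks are generically flat, and so are their series and feedback connections. Their parallel connection has generic defect $\min(b_1,b_2)$.

\section{Conclusive remarks}\label{sec9}

For generic nonlinearities and independent equations, the search over all smooth parametrizations near regular solutions reduces to a completion problem for one polynomial matrix. The resulting number is computable and is attained by a linear output. Dropping the invertibility of the parametrization does not lower it.

We have not treated singular solutions, global parametrizations or changes of the time variable. Exact laws must be linear, so prescribed products such as $g(x)u$ in a control-affine model fall outside the theory. The degree threshold in Definition \ref{def:gen} comes from a dimension count and has not been optimized. In view of Theorem \ref{thm:np}, it would be useful to know how well $\delta$ can be approximated in polynomial time.

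\end{document}
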